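# Global Exponential Stabilization of the Kinematic Bicycle in Polar Coordinates Under an Arbitrary Steering Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kinematic bicycle driven by acceleration and steering angle is known to be globally exponentially stabilizable in range-normalized polar coordinates. That result gives only output stability in the polar coordinates themselves, and it uses steering angles arbitrarily close to $90^\circ$. We remove both restrictions, on the same state space (positive range) and, as before, with unconstrained acceleration. An explicit smooth static feedback achieves global exponential stability in the normalized and the polar coordinates simultaneously. With one additional controller state, the phase of a sufficiently fast oscillator, both properties hold under any prescribed steering limit. The additional state is necessary: under a steering limit, no locally Lipschitz static feedback is globally attractive.

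## I. Introduction

This note constructs smooth parking laws for the kinematic bicycle that globally exponentially stabilize the *state* of its polar model and respect a given limit on the steering angle.

In Cartesian coordinates, Brockett's condition [1] excludes continuous time-invariant stabilizers. The classical remedies are time-varying or discontinuous laws for the chained form [2]–[4]. They take the speed as an input, and their change of coordinates is not global.

Polar coordinates provide another route. They are used for the unicycle in [5]–[7], for its force-controlled version in [8], and for surface vessels in [9]. These vehicles can turn without advancing. For a bicycle whose speed is an input, Indiveri [10] gives a polar law whose curvature is bounded along each trajectory.

The closest result is that of Todorovski, Kim, Astolfi, and Krstić [11]. For the bicycle with an acceleration input, their Theorem 1 establishes global exponential stability (GES) in range-normalized coordinates. In polar coordinates they obtain output stability, with a bound that can diverge as the initial state tends to zero, and their Remark 2 regards this as the best attainable property. Their steering angle ranges over $(-\pi/2,\pi/2)$. The subsequent tractor-trailer design [12] also gives output stability and enforces no prescribed input bounds.

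We retain the normalized estimate of [11, Thm. 1] and strengthen the result in two steps. Theorem 1 adds GES in the polar coordinates, by static feedback. Theorem 2 obtains both estimates under any steering limit, by a smooth time-invariant feedback of dynamic order one. Proposition 1 shows that this order is minimal and that the acceleration cannot be bounded as well.

The coordinates and backstepping variables are those of [11]. Turning by oscillating inputs is a classical idea [2], [13], and phase variables serve as controller states in [14]. We also use the standard averaging transformation [15, Ch. 10] and Ważewski's retract argument [16]. The new ingredient is a static law that satisfies both estimates with a yaw rate at most *linear* in the angular errors. This growth rate allows an oscillation to supply the yaw rate without spoiling either estimate.

## II. Bicycle Models and Stability Estimates

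The car-like model is
$$\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=v\kappa,\quad \dot v=a. \tag{1}$$
Its inputs are the acceleration $a$ and the curvature $\kappa=\tan(\phi)/L$, where $\phi$ is the steering angle and $L$ the wheelbase. A limit $|\phi|\le\phi_{\max}<\pi/2$ is equivalent to $|\kappa|\le\bar\kappa:=\tan(\phi_{\max})/L$.

With the range $\rho=\sqrt{x^2+y^2}$, the polar angle $\delta=\operatorname{atan2}(y,x)+\pi$, and the line-of-sight (LoS) angle $\gamma=\delta-\theta$, the model becomes
$$\dot\rho=-v\cos\gamma,\quad \dot\delta=\frac v\rho\sin\gamma,\quad \dot\gamma=\frac v\rho\sin\gamma-v\kappa,\quad \dot v=a. \tag{2}$$
As in [11], the angles are real variables, continuous along solutions. The state $Y=(\rho,\delta,\gamma,v)$ evolves on $\mathcal S=\{\rho>0\}\times\mathbb R^3$, and $|\cdot|_{\mathcal S}$ is the sum of the absolute values of the four components.

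For $k_1>0$ and $k_2>1$, let
$$N=\sqrt{1+k_2^2\delta^2},\qquad z=\gamma+\arctan(k_2\delta). \tag{3}$$
The range-normalized state of [11] is
$$\Theta=(\rho,\bar\delta,\bar z,\bar v)=\Big(\rho,\ \frac\delta\rho,\ \frac z\rho,\ \frac v\rho-k_1N\Big). \tag{4}$$
We seek the following estimates, for all $t\ge0$ and with $K,\lambda>0$ independent of the initial state:
$$|\Theta(t)|_{\mathcal S}\le K|\Theta_0|_{\mathcal S}\,e^{-\lambda t}, \tag{5}$$
$$|Y(t)|_{\mathcal S}\le K|Y_0|_{\mathcal S}\,e^{-\lambda t}, \tag{6}$$
$$\rho(t)\le K\rho_0\,e^{-\lambda t}. \tag{7}$$
Theorem 1 of [11] provides (5). In place of (6), [11, Prop. 1] bounds $|Y(t)|_{\mathcal S}$ by a multiple of $(1+|\Theta_0|_{\mathcal S}^2)|\Theta_0|_{\mathcal S}e^{-\lambda t}$. For $Y_0=(s^2,s,0,0)$, that bound diverges as $s\to0$.

Below, $C$ denotes positive constants that depend only on the design parameters and may change from line to line. We write $g_1\asymp g_2$ if $g_1/C\le g_2\le Cg_1$.

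## III. Feedback Design in Polar and Range-Normalized Coordinates

Introduce
$$w=\frac v\rho,\qquad p=\frac{w}{k_1N},\qquad u=\rho\kappa,\qquad \xi=(\bar\delta,\bar z)^\top,$$
$$A=\rho|\xi|=\sqrt{\delta^2+z^2},\quad A_\flat=\min\{1,A\},\quad M=\sqrt{1+z^2},\quad R=\sqrt{1+|\xi|^2}.$$
Thus $\bar v=k_1N(p-1)$ and $|Y|_{\mathcal S}\asymp\rho+A+|v|$. Model (2) reads
$$\frac{\dot\rho}{\rho}=-w\cos\gamma,\quad \dot\delta=w\sin\gamma,\quad \dot z=w\Big[\Big(1+\frac{k_2}{N^2}\Big)\sin\gamma-u\Big],\quad \dot{\bar v}=\frac a\rho+Q, \tag{8}$$
where $Q=w^2\cos\gamma-k_1k_2^2\,\delta w\sin\gamma/N$. From (3),
$$N\cos\gamma=\cos z+k_2\delta\sin z,\qquad N\sin\gamma=\sin z-k_2\delta\cos z. \tag{9}$$
Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

### A. Steering with a linearly bounded yaw rate

A car that unwinds a large heading error drives in loops. The loops drift in the desired direction if the car turns slowly while facing that direction and quickly otherwise. Accordingly, for $r\in(0,1)$, define
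$$f(s)=(1-2r\cos s+r^2)\tanh s,\qquad \zeta(s)=r+(1-r)\operatorname{sech}^2s\ \ge r,$$
$$G_1(s)=\int_0^s\frac{\cos\tau-\zeta(\tau)}{f(\tau)}\,d\tau,\qquad G_2(s)=\int_0^s\frac{\sin\tau}{f(\tau)}\,d\tau .$$

**Lemma 1.** The functions $G_1,G_2$ are smooth and bounded, and have bounded first derivatives. Moreover, $Mf(z)/z\ge(1-r)^2$.

*Proof.* The only zero of $f$ is a simple zero at the origin, where both numerators vanish. As $\tau\to\pm\infty$, the two integrands differ by $O(e^{-2|\tau|})$ from the real and imaginary parts of
$$\pm\frac{e^{i\tau}-r}{1-2r\cos\tau+r^2}=\pm\sum_{n\ge1}r^{n-1}e^{in\tau},$$
which is periodic with zero mean. This proves the first claim. The second follows from $|\tanh z|\ge|z|/M$. ∎

Given $0<\lambda<k_1\min\{1,k_2-1\}$, choose $r\in(0,1)$ such that $\lambda_r:=rk_1\min\{1,k_2-1\}>\lambda$. With $\bar G=\max_i\sup|G_i|$, take
$$k_3>\max\Big\{\frac{2}{(1-r)^2},\ \frac{2k_1k_2(1+k_2)\bar G}{\lambda_r-\lambda}\Big\},\qquad k_4\ge2+k_1k_2. \tag{10}$$
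Let $\mu=k_3(1+M/N)$. The steering law blends an LoS law and a backstepping law,
$$u_L=\sin\gamma+f(\gamma),\qquad u_B=\Big(1+\frac{k_2}{N^2}\Big)\sin\gamma+\mu f(z),$$
according to
$$\kappa=\frac u\rho,\qquad u=\chi(p^2)\big[\chi(4p)u_L+(1-\chi(4p))u_B\big]. \tag{11}$$
Since $|\gamma|\le(1+k_2)A$ and $N+M\le2+(1+k_2)A$,
$$|u_L|,\,|u_B|\le3(1+k_2)^2\mu A_\flat,\qquad N\mu A_\flat\le k_3(3+k_2)A. \tag{12}$$
Also, $|w|\le2k_1N$ wherever $u\ne0$. Therefore
$$(1+|w|)\,|\kappa|\le C_\kappa|\xi|,\qquad C_\kappa:=3k_3(1+2k_1)(1+k_2)^2(3+k_2). \tag{13}$$
In particular, the yaw rate satisfies $|v\kappa|\le C_\kappa A$.

### B. Acceleration with a coasting region

Driving $\bar v$ to zero at once would give $v\approx k_1\rho N$. This speed grows quadratically in $Y$, which is incompatible with (6). We therefore let a slow car coast toward the target until its speed is comparable to $k_1\rho N$:
$$a=-(1-h)\,\rho\,\big[k_4(1+\bar v^2)\bar v+Q\big],\qquad h=\chi(8p)\big[1-\chi(w/R)\big]. \tag{14}$$
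Note that $h=0$ if $p\ge1/4$ or $w\le R$, while $h=1$ if $p\le1/8$ and $w\ge2R$. Denote by $E(\Theta)=a/\rho+Q$ the resulting expression for $\dot{\bar v}$. Where $h=0$, it equals $-k_4(1+\bar v^2)\bar v$.

### C. Multi-point turns under a steering limit

When (11) asks for too much curvature, we rock the car back and forth and steer in phase with the rocking. Let
$$q=2C_\kappa|\xi|/\bar\kappa,\qquad j=\chi(q^2),\qquad b(\xi)=q\,[1-\chi(2q^2)].$$
The controller state is a phase $\eta\in\mathbb R/2\pi\mathbb Z$. Define the nominal state
$$\Theta_n=(\rho,\bar\delta,\bar z,\bar v_n),\qquad \bar v_n=\bar v-b\cos\eta .$$
Let $w_n=w-b\cos\eta$, and let $\kappa_n$ be the value of (11) at $\Theta_n$. By (8), for any inputs,
$$\dot\xi=\Xi:=wJ-\begin{pmatrix}0\\ w\kappa\end{pmatrix},\qquad J=\xi\cos\gamma+\frac{\sin\gamma}{\rho}\begin{pmatrix}1\\ 1+k_2/N^2\end{pmatrix}.$$
With $\Lambda=1+\rho^2+|\xi|^2+\bar v_n^2$, the dynamic feedback is
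$$\begin{aligned}
\dot\eta&=\Omega:=\Omega_0\Lambda^m,\\
\kappa&=\kappa_n\Big[j+\frac{2(1-j)}{q}\,w_n\cos\eta\Big],\\
a&=\rho\big[E(\Theta_n)-Q+(\nabla b\cdot\Xi)\cos\eta-b\,\Omega\sin\eta\big].
\end{aligned} \tag{15}$$
Here $Q$ and $\Xi$ are evaluated at the actual state and at the curvature in (15), so that $\dot{\bar v}_n=E(\Theta_n)$. For $q^2<1/2$ we have $b=0$ and $j=1$. Hence (15) is smooth, and on that set its inputs coincide with (11), (14).

## IV. Exponential Estimates in Normalized, Polar, and Cartesian Coordinates

### A. Simultaneous stability in normalized and polar coordinates

The analysis of (15) will need a robustness margin for the static law. We call *$\varepsilon$-solution* a solution in $\mathcal S$, on an interval $[0,T)$, of (8), (11), (14) with continuous functions $d_1(t),\dots,d_4(t)$ added to the four right-hand sides of (8), where
$$|d_1|\le\varepsilon,\qquad |d_2|,|d_3|\le\varepsilon A_\flat,\qquad |d_4|\le\varepsilon\min\{1,|\bar v|\}. \tag{16}$$

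**Theorem 1.** Consider (2) in closed loop with the static feedback (11), (14), where $k_1>0$, $k_2>1$, $0<\lambda<k_1\min\{1,k_2-1\}$, and $r,k_3,k_4$ are chosen as in Section III-A. There exists $K>0$ such that every solution starting in $\mathcal S$ exists in $\mathcal S$ for all $t\ge0$ and satisfies (5), (6), and (7). The inputs satisfy
$$|\kappa(t)|\le C|\Theta_0|_{\mathcal S}e^{-\lambda t},\qquad |a(t)|\le C\big(1+|\Theta_0|_{\mathcal S}^4\big)|\Theta_0|_{\mathcal S}e^{-\lambda t}. \tag{17}$$
Moreover, for some $\varepsilon>0$, (5)–(7) hold along all $\varepsilon$-solutions.

*Proof.* Consider an $\varepsilon$-solution. We take $\varepsilon\le1/k_2$ and reduce it finitely many times. The constants $C$ do not depend on $\varepsilon$, and all time intervals are intersected with $[0,T)$.

*Step 0: Properties of the acceleration law.* On any interval on which $h=0$,
$$\frac{d}{dt}|\bar v|\le-(k_4-1)(1+\bar v^2)|\bar v|,\qquad\text{hence}\qquad \int|\bar v|\,dt\le\frac\pi2. \tag{18}$$
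The second bound follows by differentiating $\arctan|\bar v|$. Note that $k_4-1>\lambda$.

At $p=1/4$ we have $h=0$ and $1-p=|\bar v|/(k_1N)$. Since $|\dot N|\le k_2|\dot\delta|$,
$$\frac d{dt}\log(1-p)\le-(k_4-1)+\frac{k_1k_2}{4}+k_2\varepsilon<0 .$$
Thus $\{p\ge1/4\}$ is forward invariant. Next,
$$p\le\tfrac14\quad\Longrightarrow\quad -\bar v\ge\max\{|w|,\ \tfrac34k_1N\}. \tag{19}$$
Since $|Q|\le w^2+k_1k_2|w|$, (10) and (19) give
$$0\le p\le\tfrac14\quad\Longrightarrow\quad a\ge0. \tag{20}$$

Let $t_1\ge 0$ be the first time at which $p\ge1/4$ or $w\ge R$. Let $t_2\ge t_1$ be the first time at which $p\ge1/4$. Subscripts $1,2$ on state variables, and on $A$ and $N$, denote values at these times. Steps 1 and 2 show that $t_2\le C$ and that $\rho$, $|\Theta|_{\mathcal S}$, and $|Y|_{\mathcal S}$ grow by at most a factor $C$ on $[0,t_2]$. Step 3 proves decay after $t_2$.

*Step 1: Gaining speed, $0\le t<t_1$.* Here $h=0$. By (18) and (19), $t_1\le C$ and $\int_0^{t_1}|w|\,dt\le\pi/2$. By (8), (13), and (16),
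$$|\dot\rho|/\rho\le1+|w|,\qquad |\dot\delta|\le1+|w|,\qquad |\dot\delta|+|\dot z|\le C(1+|w|)A .$$
Hence $\rho\asymp\rho_0$, $|N-N_0|\le C$, and $A\le CA_0$. Together with $|\bar v|\le|\bar v_0|$, this gives $|\Theta|_{\mathcal S}\le C|\Theta_0|_{\mathcal S}$.

For the speed, $v<\rho R\le\rho+A$. Since $\bar v$ is negative and increasing, also $w\ge w_0+k_1(N-N_0)\ge w_0-C$. Thus $|Y|_{\mathcal S}\le C|Y_0|_{\mathcal S}$.

*Step 2: Coasting, $t_1\le t<t_2$.* If this stage occurs, then $w\ge R$ at $t_1$, so $v_1\ge\max\{\rho_1,A_1\}$. Let $T_*$ be a constant, chosen below, and require $\varepsilon T_*\le1$. We work on the largest interval starting at $t_1$ on which $t<t_2$, $t<t_1+T_*$, and $v>0$.

There $u=u_L$, so $\dot\gamma=-wf(\gamma)+O(\varepsilon A_\flat)$. Lemma 1 gives
$$\frac d{dt}\big[\log\rho-G_1(\gamma)\big]\le-rw+C\varepsilon,\qquad \Big|\frac d{dt}\big[\delta+G_2(\gamma)\big]\Big|\le C\varepsilon A_\flat,\qquad \frac d{dt}|\gamma|\le C\varepsilon A_\flat .$$
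Since $G_2$ is Lipschitz and vanishes at zero, $A\asymp|\delta+G_2(\gamma)|+|\gamma|$. For $s\le t$ in the interval, it follows that
$$\rho(t)\le C\rho(s)\,e^{-r\int_s^tw},\qquad A(t)\le CA(s),\qquad N(t)\le CN(s), \tag{21}$$
with $C$ independent of $T_*$. In particular,
$$\int_{t_1}^t v=\int_{t_1}^t\rho w\le C\rho_1/r\le C_*v_1$$
for a constant $C_*$ independent of $T_*$. Set $T_*=2C_*+1$.

Differentiating $v=\rho(\bar v+k_1N)$ yields
$$|\dot v-a|\le C\varepsilon(v+\rho). \tag{22}$$
By (20) and (21), $\dot v\ge-C\varepsilon(v+v_1)$, so $v\ge v_1/2$ if $\varepsilon$ is small. The interval therefore has length at most $2C_*<T_*$, and $v$ stays away from zero on it. Hence it is the whole stage.

Now $w\le k_1N/4$, (21), and (19) give
$$|\xi|=\frac{Aw}{v}\le\frac{CA_1N_1}{v_1}\le CN_1,\qquad |\bar v|\le k_1N\le CN_1,\qquad N_1\le C|\bar v_1| .$$
Thus $|\Theta|_{\mathcal S}\le C|\Theta_1|_{\mathcal S}$.

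It remains to bound $v$ from above. Let $t'\ge t_1$ be the first time at which $p\ge1/8$. Before $t'$, whenever $v\ge2\rho R$ we have $a=0$, and so $\dot v\le Cv$ by (22). Since $2\rho R\le2(\rho+A)\le Cv_1$ and the stage has bounded duration, $v\le Cv_1$ up to $t'$. After $t'$, (21) gives
$$v\le\tfrac14k_1\rho N\le C\rho(t')N(t')\le Cv(t')\le Cv_1 .$$
Thus $|Y|_{\mathcal S}\le C|Y_1|_{\mathcal S}$.

*Step 3: Final approach, $t\ge t_2$.* Here (18) holds. The function $D=|\bar v|+\varepsilon$ therefore satisfies $\int_s^tD\le\pi/2+\varepsilon(t-s)$. Substituting $w=k_1N+\bar v$ and (9) in (8), we obtain
$$\begin{aligned}
\dot\rho/\rho&=-k_1(\cos z+k_2\delta\sin z)+e_1, & |e_1|&\le D,\\
\dot\delta&=k_1(\sin z-k_2\delta\cos z)+e_2, & |e_2|&\le CDA_\flat,\\
\dot z&=-k_1k_3(N+M)f(z)+e_3, & |e_3|&\le CD\mu A_\flat .
\end{aligned} \tag{23}$$
To verify the bound on $e_3$, write $wu=k_1N[P_L(p)u_L+P_B(p)u_B]$. By (11), $P_L$ and $P_B$ are smooth and compactly supported, with $P_L(1)=0$ and $P_B(1)=1$. Hence (12) gives
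$$|wu-k_1Nu_B|\le CN|p-1|\mu A_\flat\le C|\bar v|\mu A_\flat .$$

Let $\nu=(1+k_2)\bar G/k_3$. We claim that, for $t\ge s\ge t_2$,
$$\Big|\int_s^t(\cos z-\zeta(z))\Big|,\ \ \Big|\int_s^t\delta\sin z\Big|\ \le\ C+(\nu+C\varepsilon)(t-s). \tag{24}$$
Let $(B,g,G)$ stand for either $(1,\cos-\zeta,G_1)$ or $(\delta,\sin,G_2)$. Put $\beta=B/(N+M)$ and $\sigma=N/(N+M)$, so that $|\beta|\le\sigma\le1$ and $\sigma\mu=k_3$. Since $G'f=g$, (23) gives
$$k_1k_3\,Bg(z)=-\frac d{dt}\big[\beta G(z)\big]+\dot\beta\,G(z)+\beta G'(z)e_3. \tag{25}$$
The last term is at most $CD$ in magnitude.

Since $zf(z)\ge0$, we have $\dot M\le|e_3|$, and thus $|\dot M|\le-\dot M+2|e_3|$. Using $\dot\sigma=(M\dot N-N\dot M)/(N+M)^2$ and $|\dot\delta|\le k_1N+CD$, we find
$$\begin{aligned}
|\dot\beta|&\le\frac{|\dot\delta|}{N+M}+\frac{N(|\dot N|+|\dot M|)}{(N+M)^2}\\
&\le\dot\sigma+\frac{|\dot\delta|+|\dot N|}{N+M}+2\sigma|e_3|\ \le\ \dot\sigma+k_1(1+k_2)+CD .
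\end{aligned}$$
Integrating (25) proves (24).

By (23) and (12), the normalized angles satisfy
$$\dot\xi=\begin{pmatrix}\alpha_\delta&k_1\frac{\sin z}{z}\\0&\alpha_z\end{pmatrix}\xi+e_\xi,\qquad |e_\xi|\le CD|\xi|, \tag{26}$$
where
$$\begin{aligned}
\alpha_\delta&=k_1\big[-(k_2-1)\cos z+k_2\delta\sin z\big],\\
\alpha_z&=k_1\big[-k_3(N+M)f(z)/z+\cos z+k_2\delta\sin z\big].
\end{aligned}$$
Put $\lambda'=\lambda_r-2k_1k_2\nu$. By (10) and Lemma 1, $\lambda'>\lambda$ and $k_3(N+M)f(z)/z\ge2$. By (24) and $\zeta\ge r$, each of the four functions
$$\dot\rho/\rho,\qquad -k_1k_2\cos z,\qquad \alpha_\delta,\qquad \alpha_z$$
has integral over $[s,t]$ at most $C-(\lambda'-C\varepsilon)(t-s)$. Fix $\lambda''\in(\lambda,\lambda')$. For small $\varepsilon$, there are three consequences.

First, $\rho\le C\rho_2e^{-\lambda(t-t_2)}$.

Second, the transition matrix of the triangular part of (26) is bounded by $Ce^{-\lambda''(t-s)}$. Gronwall's inequality gives
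$$|\xi(t)|\le C|\xi_2|\exp\Big(-\lambda''(t-t_2)+C\int_{t_2}^tD\Big)\le C|\xi_2|e^{-\lambda(t-t_2)}.$$
With (18), this shows $|\Theta|_{\mathcal S}\le C|\Theta_2|_{\mathcal S}e^{-\lambda(t-t_2)}$. It also shows $A\le CA_2e^{-\lambda(t-t_2)}$.

Third, the $\delta$-equation in (23) is linear, with coefficient $-k_1k_2\cos z$ and forcing bounded by $C(1+|\bar v|)$. Hence $|\delta|\le C(1+|\delta_2|)$, that is, $N\le CN_2$. Since $p\ge1/4$ at $t_2$, we have $k_1N_2\le4w_2$ and $|\bar v_2|\le3w_2$. Therefore
$$|v|\le\rho(|\bar v|+k_1N)\le Cv_2e^{-\lambda(t-t_2)} .$$

Combining the three steps proves (5)–(7) for $\varepsilon$-solutions. For the unperturbed system, (5) bounds $\Theta$ and hence $|\dot\rho|/\rho$. Solutions thus remain in compact subsets of $\mathcal S$ on bounded intervals, and exist for all time. Finally, (17) follows from (5), (13), (14), and $|w|\le C(1+|\Theta|_{\mathcal S}^2)$. ∎

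**Remark 1.** As observed in [11, Remark 2], $\Theta$ cannot be bounded in terms of $Y$. This prevents deducing (6) from (5) by comparing norms, but Theorem 1 shows that one feedback can satisfy both. The bounds (17) have degrees $1$ and $5$ in $|\Theta_0|_{\mathcal S}$, compared with $5$ and $9$ in [11, Prop. 1]. On the other hand, [11] supplies a quadratic control Lyapunov function and can attain the endpoint rate $k_1\min\{1,k_2-1\}$, neither of which is claimed here. Any prescribed rate is available by increasing $k_1$.

### B. Global exponential stability under a steering limit

**Theorem 2.** Let $\phi_{\max}\in(0,\pi/2)$ be arbitrary, and let $\lambda$ and the gains be as in Theorem 1. There exists an integer $m$ such that, for all sufficiently large $\Omega_0$, system (2) in closed loop with (15) has the following properties.

1. The steering angle satisfies $|\phi|\le\phi_{\max}$ at every state.
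2. For every $Y_0\in\mathcal S$ and every initial phase, the solution exists in $\mathcal S$ for all $t\ge0$ and satisfies (5), (6), and (7), with $K$ independent of the initial data.
3. For some integer $m'$, the inputs satisfy
$$|\kappa(t)|\le C|\Theta_0|_{\mathcal S}e^{-\lambda t},\qquad |a(t)|\le C\big(1+|\Theta_0|_{\mathcal S}^{m'}\big)|\Theta_0|_{\mathcal S}e^{-\lambda t}.$$

The constants may depend on $\phi_{\max}$ and $L$.

*Proof.* In Steps 1–4, $C$ may depend on $\bar\kappa$ but not on $\Omega_0$.

*Step 1: Steering limit.* By (13), both $|\kappa_n|$ and $|w_n\kappa_n|$ are at most $\bar\kappa q/2$. Since $j=1$ for $q\le1$ and $j=0$ for $q\ge\sqrt2$,
$$|\kappa|\le j\bar\kappa q/2+(1-j)\bar\kappa\le\bar\kappa\min\{1,q\}. \tag{27}$$

*Step 2: Averaging.* We have $w=w_n+b\cos\eta$, and $b=q$ wherever $j\ne1$. At fixed $\Theta_n$, the averages of $w$ and $w\kappa$ over $\eta$ are therefore $w_n$ and $w_n\kappa_n$. In the coordinates $Z=(\log\rho,\xi,\bar v_n)\in\mathbb R^4$, the closed loop is
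$$\dot Z=F(Z)+\tilde F(Z,\eta),\qquad \dot\eta=\Omega(Z).$$
Here $F$ is the closed-loop vector field of Theorem 1. The term $\tilde F$ is a trigonometric polynomial in $\eta$ with zero mean. Its last component is zero, and it vanishes for $q^2<1/2$. The primitive $H=\int_0^\eta\tilde F(Z,s)\,ds$ is periodic in $\eta$ and shares these last two properties.

Call a smooth function of $\Theta_n\in\mathbb R^4$ *tempered* if it and each of its derivatives have polynomial growth. This class is closed under sums, products, and compositions. The functions $\sin(s)/s$, $\arctan(s)/s$, and $f(s)/s$ have bounded derivatives of all orders. Hence
$$\frac\gamma\rho=\bar z-k_2\bar\delta\,\frac{\arctan(k_2\rho\bar\delta)}{k_2\rho\bar\delta}$$
is tempered, and so are $\sin\gamma/\rho$, $f(\gamma)/\rho$, and $f(z)/\rho$. Consequently $\kappa_n$, $E$, $J$, $F$, and the coefficients of $\tilde F$ are tempered.

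Since $\partial/\partial\log\rho=\rho\,\partial/\partial\rho$, there is an integer $l\ge0$ such that
$$|F|+|\partial_ZF|+|\tilde F|+|H|+|\partial_ZH|\le C\Lambda^l .$$
None of these functions involves $m$ or $\Omega_0$. Take $m=2l+1$ and define $\hat Z=Z-H/\Omega$. As $|\partial_Z\Lambda|\le C\Lambda$,
$$|Z-\hat Z|+|\partial_Z(H/\Omega)|\le C\,\Omega_0^{-1}\Lambda^{-l-1}. \tag{28}$$
For large $\Omega_0$ we have $|Z-\hat Z|\le1$, so $\Lambda$ changes by at most a constant factor along the segment from $Z$ to $\hat Z$. In the derivative of $\hat Z$ the term $\tilde F$ cancels, leaving
$$\dot{\hat Z}=F(\hat Z)+\Delta,\qquad \Delta=F(Z)-F(\hat Z)-\partial_Z(H/\Omega)\dot Z,\qquad |\Delta|\le\frac{C}{\Omega_0\Lambda}. \tag{29}$$

*Step 3: $\hat Z$ is an $\varepsilon$-solution.* Hats denote quantities evaluated at $\hat Z$. If $q^2<1/2$, then $\hat Z=Z$ and $\Delta=0$. Otherwise $|\xi|\ge1/C$, and (28) gives $|\hat\xi|\asymp|\xi|$ for large $\Omega_0$.

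Write $\Delta=(\Delta_\rho,\Delta_\xi,\Delta_v)$. In the coordinates of (8), the perturbations are
$$d_1=\Delta_\rho,\qquad (d_2,d_3)^\top=\hat\rho\,(\Delta_\xi+\hat\xi\Delta_\rho),\qquad d_4=\Delta_v .$$
Clearly $|d_1|\le C/\Omega_0$. Where $\Delta\neq0$, we have $\hat\rho\le C\hat A$ and $\hat A\le C\Lambda$. Thus
$$|d_2|,|d_3|\le\frac{C\hat A}{\Omega_0\Lambda}\le\frac{C}{\Omega_0}\min\{1,\hat A\}.$$

Finally, $Z$ and $\hat Z$ have the same last component $\bar v_n$, and $d_4$ is the difference of the values of $E$ at these two points. It vanishes unless $h\ne0$ at one of them. In that case $|\bar v_n|\ge3k_1/4$ by (19). Hence $|d_4|\le C\Omega_0^{-1}\min\{1,|\bar v_n|\}$.

For large $\Omega_0$, (16) therefore holds with the $\varepsilon$ of Theorem 1, and $\hat\Theta$, $\hat Y$, $\hat\rho$ satisfy (5)–(7).

*Step 4: Return to the actual state.* We have $\rho\asymp\hat\rho$, $|\xi|\asymp|\hat\xi|$, and $|\bar v-\bar v_n|\le b\le C|\xi|$. Thus $|\Theta|_{\mathcal S}\asymp|\hat\Theta|_{\mathcal S}$.

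By (28), $|\delta-\hat\delta|\le C\Lambda|Z-\hat Z|\le C$. Hence
$$|w-\hat w|\le b+k_1|N-\hat N|\le C(1+|\xi|).$$
Since $|Y|_{\mathcal S}\asymp\rho(1+|\xi|+|w|)$, it follows that $|Y|_{\mathcal S}\asymp|\hat Y|_{\mathcal S}$. These comparisons are uniform in $\eta$, which proves (5)–(7) on the maximal interval of existence. Global existence follows as in Theorem 1.

The curvature bound follows from (27) and (5). The acceleration bound follows from (5), because $a/\rho$ in (15) is bounded by a polynomial in $|\Theta|_{\mathcal S}$. ∎

**Remark 2.** The rocking is transient. By (5), $q^2<1/2$ for all $t>\lambda^{-1}\log(C|\Theta_0|_{\mathcal S})$, and from then on the car follows the static law. The theorem asserts the existence of suitable $m$ and $\Omega_0$ and does not optimize them. It imposes no limit on the steering rate.

### C. Uniform attractivity in Cartesian coordinates

**Corollary 1.** Consider (1) under the feedback of Theorem 1 or Theorem 2, with $x_0^2+y_0^2>0$ and with $\delta$ continued continuously from $\delta_0\in(0,2\pi]$. Then, for all $t\ge0$,
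$$\sqrt{x(t)^2+y(t)^2}\le K\sqrt{x_0^2+y_0^2}\;e^{-\lambda t},$$
$$|x(t)|+|y(t)|+|\theta(t)|+|v(t)|\le\sqrt2K\big(|x_0|+|y_0|+|\theta_0|+|v_0|+4\pi\big)e^{-\lambda t}.$$

*Proof.* The first estimate is (7). The second follows from (6), $|x|+|y|+|\theta|+|v|\le\sqrt2|Y|_{\mathcal S}$, and $|\gamma_0|\le2\pi+|\theta_0|$. ∎

**Remark 3.** The bound in [11, Cor. 1] grows like $\rho_0^{-3}$ as $\rho_0\to0$, whereas the present one stays bounded. Because of the term $4\pi$, it is still not a Lyapunov stability estimate in Cartesian coordinates, in agreement with [1].

## V. Parking at Close Range: Limits of Feedback Stabilization

The law (15) uses a controller state, unbounded acceleration, and repeated reversals. Each of these is needed for the conclusions of Theorem 2.

**Proposition 1.** Consider system (2).

1. Suppose that, under a locally Lipschitz static feedback on $\mathcal S$, all solutions exist in $\mathcal S$ for $t\ge0$ and satisfy $|Y(t)|_{\mathcal S}\to0$. Then, for every $\rho_0>0$, some solution with initial range $\rho_0$, $v_0=0$, $\theta_0=1$, and $|\gamma_0|\le\pi/3$ has $\sup_t|\kappa(t)|\ge1/(2\rho_0)$. In particular, the feedback violates every steering limit $\phi_{\max}<\pi/2$.
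2. No controller with $|a|\le\bar a<\infty$ keeps all solutions in $\mathcal S$ and achieves (6).
3. If $|\kappa|\le\bar\kappa$ and $\rho(t)\le K\rho_0<1/(4\bar\kappa)$, then $\theta$ changes by at most $4K\bar\kappa\rho_0$ on any interval on which $v$ does not change sign.

*Proof.* 1) A zero of $a$ on $\{v=0\}$ would be an equilibrium in $\mathcal S$. Hence $a$ has constant sign on this connected set. If the sign were negative, a solution starting at rest would have $v\le0$ forever. Then $\dot\rho\ge0$ once $|\gamma|$ remains below $\pi/2$, contradicting $\rho\to0$. So the sign is positive, and solutions starting at rest have $v(t)>0$ for all $t>0$.

Fix $\rho_0$, and index the initial states in the statement by $\gamma_0\in I=[-\pi/3,\pi/3]$. Suppose that each of these solutions has $\sup_t|\kappa|<1/(2\rho_0)$. As long as $\gamma$ stays in $I$, we have $\dot\rho\le-v/2$, and thus $\rho|\kappa|<1/2$. So $\dot\gamma=w(\sin\gamma-\rho\kappa)$ points strictly outward at the endpoints of $I$ for $t>0$.

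Let $I_\pm$ be the set of $\gamma_0$ for which $\gamma$ first leaves $I$ through $\pm\pi/3$. These sets are disjoint and contain $\pm\pi/3$, respectively. They are relatively open, by the strict exit property and continuous dependence. Since $I$ is connected, some solution never leaves $I$. Along it $\int_0^\infty v\,dt\le2\rho_0$, so $\int_0^\infty|\dot\theta|\,dt<1$. This contradicts $\theta_0=1$ and $\theta=\delta-\gamma\to0$.

2) Take $Y_0=(s^3,0,0,s)$ with $s>0$ small. By (6), $|\gamma|\le\pi/3$ for all time. Also $v\ge s-\bar at\ge s/2$ on $[0,4s^2]$. On this interval $\dot\rho\le-s/4$, so $\rho$ reaches zero.

3) An arc of length $s\le1/\bar\kappa$, driven in one direction, turns by at most one radian. Its endpoints are therefore at least $s\cos1>s/2$ apart. They are also at most $2K\rho_0$ apart, so $s\le4K\rho_0<1/\bar\kappa$. Applying this to initial subarcs shows that no arc driven in one direction is longer than $4K\rho_0$. The claim follows from $|\kappa|\le\bar\kappa$. ∎

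**Remark 4.** For $\rho_0\le1$, the initial states in item 1 have $|\Theta_0|_{\mathcal S}\le C/\rho_0$. The linear growth of the curvature bound in (17) is thus optimal among locally Lipschitz static laws. By item 3, any law that achieves (7) under a steering limit needs at least on the order of $1/\rho_0$ reversals to remove a unit heading error as $\rho_0\to0$.

## VI. Conclusion

With unconstrained acceleration, the polar bicycle model admits a smooth static feedback that is globally exponentially stabilizing on $\{\rho>0\}$ in both the range-normalized and the polar coordinates. Under any steering limit the same holds with one controller state, and no locally Lipschitz static law suffices. Limits on the steering rate, sharp values of the rocking frequency, and vehicles with trailers remain to be studied.
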